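\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\Cep}{C_{\mathrm{ep}}}
\newcommand{\Cmax}{C_{\max}}

\begin{document}

\title{Tight Bound on the Capacity of Conservative\\ Hamiltonian Channels with Colored Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With distributed white Gaussian noise, a channel that preserves energy and
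volume cannot outperform the linear channel. We show that this fails for
colored noise, and find the bound that replaces it. For a positive noise
spectrum that is constant on each of finitely many equal sub-bands, a
single-letter formula gives the supremum of the capacity over all such
channels. The supremum is approached, as the number of modes grows, by
code-dependent Hamiltonians that do not vary with distance. It exceeds the
water-filling capacity exactly when the water level is below the top of the
noise spectrum, and unless the noise is white it has a positive limit as
$\snr\to0$. For the discretized nonlinear Schr\"odinger (NLS) equation itself,
with at least three modes, a suitable signal period and strongly colored noise,
the capacity can be arbitrarily large while the water-filling capacity is
arbitrarily small.
\end{abstract}

\section{Introduction}

Yousefi, Kramer and Kschischang \cite{ykk} proved that the discretized NLS
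channel with white noise has capacity at most $\log(1+\snr)$. Their proof
applies to every system that preserves energy and phase-space volume, and they
explain the result by the absence of amplification in a conservative medium.
The companion paper \cite[Sec.~V-B]{kyk} proposes a frequency-dependent noise
variance among the next features to be modeled.

This explanation suggests that, with colored noise, the water-filling capacity
$\Clin$ of the linear channel should be an upper bound. The proof in
\cite{ykk} yields something weaker, namely
\[
 C\le\Cep\eqdef\log\frac{1+\snr}{\gamma},
\]
where $\gamma\le1$ is the ratio of the geometric to the arithmetic mean of the
noise spectrum. The difference matters on long links. There $\snr\to0$ and
$\Clin\to0$, whereas $\Cep\to\log(1/\gamma)$.

We determine how far $\Cep$ can be improved, for positive spectra that are
constant on each of $d$ equal sub-bands. Theorem~\ref{thm:main} gives the
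smallest bound $\Cmax$ that is valid for all conservative channels and all
numbers of modes. If $\nu_1,\dots,\nu_d$ are the noise levels, normalized to
unit mean, then
\begin{equation}
 \lim_{\snr\to0}\Cmax=C_\infty\eqdef\frac2d\sum_{i=1}^d\log^+\frac{\mu}{\sqrt{\nu_i}},
 \qquad\text{where}\quad
 \frac1d\sum_{i=1}^d\max(\mu,\sqrt{\nu_i})=1 .
 \label{eq:cinf}
\end{equation}
This is water-filling over the noise \emph{amplitudes}. The amount of water is
the root-mean-square amplitude minus the mean amplitude, so $C_\infty>0$ unless
the noise is white. For two sub-bands with noise ratio $49$ we have $\mu=3/5$
and $C_\infty=\log3$. Every smaller rate can be carried over any given distance,
from any positive launch power, by a suitably designed conservative medium with
sufficiently many modes. The medium corrects errors reversibly and draws the
energy for amplification from the noise.

The media that approach $\Cmax$ are built around a codebook. A gain over the
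linear channel does not require such a design: Theorem~\ref{thm:nls} shows that
the Kerr nonlinearity, in the discretization of \cite{ykk}, can give an
arbitrarily large gain when the noise is concentrated in one mode.

Earlier results have a different scope. For split-step fiber models with white
noise, \cite{sy} gives lower bounds with pre-log $1/2$, which lie below the
linear capacity. The regenerative channels of \cite{tt,st} exceed the linear
capacity, but they use maps that contract volume. Noise-free frequencies can
make the capacity unbounded \cite[Remark~1]{ykk}, \cite{kramer}; here every
mode is noisy, and the linear benchmark may use the same modes. The closest
ideas known to us come from other fields. Unequal noise in two coordinates can
drive a heat engine \cite{fr}, and non-unital quantum noise can sustain
reversible error correction \cite{bgh}. The noise in \cite{bgh} can lower
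entropy, while additive noise never does. The tools that we borrow are credited
where they are used.

Logarithms are natural, $j=\sqrt{-1}$, and $q^*$ is the conjugate of $q$. We
write $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. Operations on vectors in
$\Reals^d$ act componentwise, and $\av{s}\eqdef\frac1d\sum_is_i$.

\section{Channel Model and Main Results}

The state $Q(z)\in\Complex^n$ consists of $n$ modes, divided into $d$ sub-bands
of $n/d$ modes each. It evolves according to
\begin{equation}
 \der Q=b(Q,z)\,\der z+\der W,\qquad 0\le z\le L.
 \label{eq:sde}
\end{equation}
The $W_k$ are independent circularly symmetric Brownian motions, independent of
$Q(0)$, with $\E|W_k(z)|^2=N_iz$ for modes in sub-band $i$. All $N_i$ are
positive. The input satisfies $\E\norm{Q(0)}^2\le nP$ with $P>0$, and the
capacity per complex degree-of-freedom is $C=\sup\frac1nI(Q(0);Q(L))$. Put
\[
 \bar N\eqdef\av N,\quad \nu\eqdef\frac N{\bar N},\quad
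 \gamma\eqdef e^{\av{\log\nu}},\quad
 \snr\eqdef\frac P{\bar NL},\quad \Pw(z)\eqdef P+\bar Nz,\quad
 T\eqdef\log\frac{\Pw(L)}{P}=\log\Bigl(1+\frac1\snr\Bigr).
\]

We call the channel \emph{conservative} if $b$ is smooth, has zero divergence
on $\Reals^{2n}$, and satisfies $\Re\sum_kq_k^*b_k(q,z)=0$. We use the same word
for a \emph{cascade}, in which $b=0$ and, at finitely many distances, the state
is passed through a bimeasurable bijection that preserves the norm and the
Lebesgue measure. A \emph{uniform Hamiltonian channel} has
\[
 b=-j\,\partial H/\partial q^*,\qquad H(e^{j\theta}q)=H(q)\quad\text{for all real }\theta,
\]
with $H$ real, smooth and independent of $z$. Such a channel is conservative.
An example is the discretized NLS channel of \cite{ykk}, which up to a known
rotation of each mode is
\begin{equation}
 \der Q_k=j\Bigl(\Omega k^2Q_k-2\sum_{l+m-p=k}Q_lQ_mQ_p^*\Bigr)\der z+\der W_k .
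 \label{eq:nls}
\end{equation}
All indices lie in $\{1,\dots,n\}$, and $2\pi/\sqrt\Omega$ is the signal period.
Without the cubic term, the capacity is
\begin{equation}
 \Clin=\max\bigl\{\av r:\ r\ge0,\ \av{\nu e^r}\le1+\snr\bigr\}.
 \label{eq:clin}
\end{equation}

For $F\ge R\ge0$ define
\begin{equation}
 \psi(R,F)\eqdef\min\bigl\{\av{\nu/s}:\ s>0,\ r\ge0,\ \av r=R,\
 \av{\log s}=-F,\ \av{se^r}\le1\bigr\},
 \label{eq:psi}
\end{equation}
where $s,r\in\Reals^d$. This is a convex program in $(\log s,r)$, and its
properties are collected in Lemma~\ref{lem:psi} in the Appendix. With
$1/0=\infty$, let
\begin{equation}
 \tau(R)\eqdef\int_R^\infty\frac{\der F}{(\psi(R,F)-1)^+},\qquad
 \Cmax\eqdef\sup\{R\ge0:\ \tau(R)\ge T\}.
 \label{eq:cmax}
\end{equation}

\begin{theorem}[Largest Capacity of a Conservative Channel]
\label{thm:main}
Fix $d$, $N$, $P$ and $L$.
\begin{enumerate}
\item[(a)] For every multiple $n$ of $d$, every conservative channel has $C\le\Cmax$.
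\item[(b)] For every $R<\Cmax$ and every sufficiently large multiple $n$ of $d$,
there is a uniform Hamiltonian channel with $C\ge R$. Its Hamiltonian depends on
$n$, $N$, $P$, $L$ and $R$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Comparison with Water-Filling]
\label{cor:compare}
If $1+\snr\ge\max_i\nu_i$, then $\Clin=\Cmax=\Cep$. Otherwise
$\Clin<\Cmax<\Cep$. Moreover, $\Cmax\ge C_\infty$ at every $\snr$, and
\eqref{eq:cinf} holds.
\end{corollary}

\begin{theorem}[Gain in the NLS Channel]
\label{thm:nls}
Let $d=n\ge3$ and $L=1$. For every $\Lambda>0$ there are $\Omega>0$, $P>0$ and
positive noise levels, equal in all modes but one, such that the channel
\eqref{eq:nls} has $C>\Lambda$ and $\Clin<1/\Lambda$.
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. If the accumulated noise
is Gaussian with spectrum $S$, new noise raises its entropy per mode at the rate
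$\av{N/S}$. In the linear channel $S=Nz$, and the rate is $1/z$. The flatter
spectrum $S=\sqrt N\langle\sqrt N\rangle z$ has the same rate and less energy.
A medium that keeps reshaping the noise can therefore pass the saved energy to
the signal. The function $\psi$ is the least entropy production that is
compatible with carrying rate $R$. Section~\ref{sec:upper} shows that no channel
produces less, and Section~\ref{sec:lower} constructs channels that approach it.

\section{Upper Bound}
\label{sec:upper}

Consider first a cascade. Let $U$ be a finite-valued function of $Q(0)$, and put
\[
 R\eqdef\frac1nI(U;Q(L)),\qquad
 F(z)\eqdef\log(\pi e\Pw(z))-\frac1nh(Q(z)|U).
\]
In the next two lemmas, $z\in(0,L)$ is a distance at which no map is applied.
Given $U$, the law of $Q(z)$ is then a Gaussian convolution with finite second
moment, so its entropy and Fisher information are finite.

\subsection{Constraint from the Output Entropy}

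\begin{lemma}[Output Spectrum]
\label{lem:out}
Let $K_i$ be the average of $\E|Q_k(z)|^2$ over sub-band $i$. Then
$\av K\le\Pw(z)$ and $\av{\log(K/\Pw(z))}\ge R-F(z)$. In particular, $F(z)\ge R$.
\end{lemma}

\begin{proof}
The maps preserve energy, and the noise adds $\bar Nz$ per mode on average. By
data processing and the maximum entropy theorem,
\[
 R\le\frac1nI(U;Q(z))\le\av{\log(\pi eK)}-\frac1nh(Q(z)|U)
 =\av{\log(K/\Pw(z))}+F(z).
\]
The last claim follows from Jensen's inequality.
\end{proof}

\subsection{Lower Bound on the Entropy Production}

\begin{lemma}[Growth of the Conditional Entropy]
\label{lem:prod}
\[
 \frac1n\frac{\der}{\der z}h(Q(z)|U)\ge\frac{\bar N}{\Pw(z)}\,\psi(R,F(z)).
\]
\end{lemma}

\begin{proof}
Let $f(q|U)$ be the conditional density of $Q(z)$. Define $1/S_i$ as the average
over sub-band $i$ of the Fisher informations
$\E|\partial\log f(Q|U)/\partial q_k^*|^2$. We use three standard facts
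\cite{dct}.

First, de Bruijn's identity gives $\frac1n\frac{\der}{\der z}h(Q|U)=\av{N/S}$.
Second, $S\le K$ by the Cram\'er--Rao inequality: one has
$\E[Q_k^*\,\partial\log f/\partial q_k^*]=-1$, and Cauchy--Schwarz is applied to
the average over the sub-band. Third, Stam's inequality states that a vector
$X\in\Complex^n$ whose Fisher informations, normalized as above, have average
$J$ satisfies $h(X)/n\ge\log(\pi e/J)$. Apply it, given $U$, to the vector
obtained by dividing sub-band $i$ of $Q$ by $\sqrt{S_i}$. The corresponding $J$
has mean one over $U$, so Jensen's inequality gives
$h(Q|U)/n\ge\av{\log(\pi eS)}$.

Together with Lemma~\ref{lem:out}, this yields
\[
 \av{\log(S/\Pw)}\le-F\le R-F\le\av{\log(K/\Pw)}.
\]
Hence there is $s$ with $S/\Pw\le s\le K/\Pw$ and $\av{\log s}=-F$. The
nonnegative vector $\log(K/(\Pw s))$ has mean at least $R$. Scale it down to a
vector $r$ of mean $R$. Then $\av{se^r}\le\av K/\Pw\le1$, so $(s,r)$ is feasible
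in \eqref{eq:psi}, and
\[
 \av{N/S}\ge(\bar N/\Pw)\av{\nu/s}\ge(\bar N/\Pw)\,\psi(R,F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We claim that $\tau(R)\ge T$. Suppose that $\tau(R)<\infty$, so that
$\psi(R,\cdot)>1$ by Lemma~\ref{lem:psi}. Between the maps,
Lemma~\ref{lem:prod} gives $F'\le-(\psi(R,F)-1)\bar N/\Pw$. The function $F$ has
no upward jumps, because $h(Q(z)|U)$ is nondecreasing. Therefore
\[
 \int_R^{F(z)}\frac{\der x}{\psi(R,x)-1}+\log\Pw(z)
\]
is nonincreasing in $z$. The integral lies in $[0,\tau(R)]$, and comparing
$z\downarrow0$ with $z\uparrow L$ proves the claim. Thus $R\le\Cmax$. Taking the
supremum over $U$ gives $I(Q(0);Q(L))\le n\Cmax$ for cascades.

For a smooth $b$, It\^o's formula for $\norm Q^2$ shows that \eqref{eq:sde} does
not explode. In the integral form of \eqref{eq:sde}, replace $W$ by the step
function that agrees with it on a grid. The resulting output is that of a
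cascade whose maps are the noiseless flows between grid points. As the grid is
refined, the step functions converge uniformly to $W$, and the outputs converge
almost surely to $Q(L)$ by Gronwall's inequality. Mutual information is lower
semicontinuous under convergence in law, so the bound passes to the limit.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

Fix $0<R'<R$ with $\tau(R)\ge T$. It suffices to construct uniform Hamiltonian
channels with $C\ge R'-o(1)$ as $n\to\infty$. We first allow Hamiltonians that
depend on $z$ and do not preserve energy. Both defects are removed in
Section~\ref{sec:pilot}.

\subsection{Signal and Noise Spectra}

\begin{lemma}[Target Spectra]
\label{lem:spectra}
There are a continuous function $S:[0,L]\to\Reals^d$, positive for $z>0$ and
equal to $Nz$ near $z=0$, and a smooth positive function $p:\Reals\to\Reals^d$,
such that
\begin{equation}
 \frac{\der}{\der z}\av{\log S}=\av{N/S}\quad\text{on }(0,L],
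 \label{eq:balance}
\end{equation}
and such that $\av{S+p}<\Pw$ and $\av{\log(1+p/S)}>R'$ on $[0,L]$.
\end{lemma}

\begin{proof}
Let $F_0$ be the largest root of $\psi(R,\cdot)=1$, or $F_0=R$ if there is none.
The integral of $1/(\psi-1)$ over $(F_0,\infty)$ is infinite in the first case,
by Lemma~\ref{lem:psi}, and equals $\tau(R)\ge T$ in the second. We may therefore
define $F(z)\ge F_0$ for $0<z\le L$ by
\[
 \int_{F(z)}^\infty\frac{\der x}{\psi(R,x)-1}=\log\frac{\Pw(z)}P .
\]
Let $(s(z),r(z))$ be the continuous minimizer of Lemma~\ref{lem:psi} at
$(R,F(z))$, and put $S=\Pw s$. Then $\av{\log S}=\log\Pw-F$ has derivative
$\bar N\psi/\Pw=\av{N/S}$. For small $z$, $F(z)$ is large and
Lemma~\ref{lem:psi}(ii) applies. The integral then equals
$-\log(1-e^{-F}/\gamma)$, so that $e^{-F}/\gamma=\bar Nz/\Pw$ and $S=Nz$.

Choose $\kappa\in(R'/R,1)$. The function $p^0=S(e^{\kappa r}-1)$, with
$p^0(0)=0$, is continuous. It satisfies $\av{S+p^0}<\Pw$ on $[0,L]$ and
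$\av{\log(1+p^0/S)}=\kappa R$ for $z>0$. Any smooth positive $p$ that exceeds
$p^0$ on $[0,L]$ and is close enough to it has the required properties.
\end{proof}

By compactness we can fix $\eta>0$ such that, on $[0,L]$,
\begin{equation}
 \av{S+p}+3\eta<\Pw,\qquad
 \av{\log\Bigl(1+\frac p{S+5\eta}\Bigr)-\frac{6\eta}p}>R'.
 \label{eq:eta}
\end{equation}

\subsection{Shaping the Noise}

To give the noise the spectrum $S$, we must shrink some modes and expand others.
The linear maps that do this preserve volume but are not symplectic. We
approximate them in probability by Hamiltonian flows. Approximations of this
kind go back to Katok \cite{katok}; the version below also controls the second
moments at every distance.

\begin{lemma}[Noise Shaping]
\label{lem:shape}
There is a smooth, compactly supported real function $G$ on
$\Complex^d\times\Reals$ such that the solution of
\begin{equation}
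 \der V=-j\frac{\partial G}{\partial v^*}(V,z)\,\der z+\der W,\qquad V(0)=0,
 \label{eq:block}
\end{equation}
with one mode in each sub-band, satisfies
$\bigl|\E|V_i(z)|^2-S_i(z)\bigr|<\eta$ for all $i$ and all $z\in[0,L]$.
\end{lemma}

\begin{proof}
\emph{Step 1: diagonal maps.} Let $S=Nz$ on $[0,z_0]$, where $0<z_0<L$. Divide
$[z_0,L]$ equally by points $z_l=z_0+l\Delta$. Let the noise accumulate freely,
except that at each interior point $z_l$ we apply the positive diagonal matrix of
determinant one that makes the vector of variances a multiple $c_lS(z_l)$ of
$S(z_l)$. Then $c_0=1$, and by \eqref{eq:balance},
\[
 \log c_{l+1}=\av{\log(c_lS(z_l)+N\Delta)}-\av{\log S(z_{l+1})}
 =\log c_l+\Delta\av{N/S(z_l)}(c_l^{-1}-1)+o(\Delta),
\]
uniformly while $c_l\in[1/2,2]$. The discrete Gronwall inequality gives
$\max_l|c_l-1|\to0$ as $\Delta\to0$. So the variances tend to $S$, and the
matrices to the identity, uniformly.

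Each matrix is a product of $d-1$ factors $\operatorname{diag}(t,1/t)$ acting on
pairs of modes, with $t\to1$. If $\alpha\beta=t-1$ and $|\alpha|=|\beta|$, then
\[
 \begin{pmatrix}t&0\\0&1/t\end{pmatrix}=
 \begin{pmatrix}1&0\\-\beta/t&1\end{pmatrix}
 \begin{pmatrix}1&\alpha\\0&1\end{pmatrix}
 \begin{pmatrix}1&0\\\beta&1\end{pmatrix}
 \begin{pmatrix}1&-\alpha/t\\0&1\end{pmatrix}.
\]
Write $v_i=x_i+jy_i$. Each matrix is thus a product of $8(d-1)$ shears of the form
$x_i\mapsto x_i+cx_k$ or $y_i\mapsto y_i+cy_k$, with $i\ne k$ and $c\to0$
uniformly. Fix $\Delta$ so that the variances stay within $\eta/2$ of $S$, even
part of the way through a shear.

Introduce an auxiliary time $\vartheta$. The distance $z(\vartheta)$ advances at
unit speed, but halts for one unit of time for each shear. During a halt the shear
is performed gradually, at a smooth rate $g(\vartheta)\ge0$ of integral one that is
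supported inside the halt. This defines a continuous Gaussian process
$V^0(\vartheta)$.

\emph{Step 2: staircases.} Replace the shear $x_i\mapsto x_i+cx_k$ by the flow of
the Hamiltonian $2g(\vartheta)y_i\varphi(x_k)$. This flow is
\[
 \dot x_i=g\,\varphi(x_k),\qquad \dot y_k=-g\,y_i\varphi'(x_k),
\]
with all other coordinates fixed. Take for $\varphi$ a smooth staircase such that
$|\varphi(x)-cx|\le\delta$ for all $x$, and such that $\varphi'(x_k)=0$ with
probability at least $1-\delta$ at the start of the halt. This is possible for any
law of $x_k$: place the steps away from its atoms and make them steep. For a shear
of the imaginary parts, use $-2g(\vartheta)x_i\varphi(y_k)$ in the same way. The
staircases are chosen in order, each for the process as already modified at the
earlier halts. There are finitely many halts, so the modified process tends to
$V^0$ uniformly in probability as $\delta\to0$.

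\emph{Step 3: cutoff.} Multiply these Hamiltonians by a smooth function equal to
one for $\norm v\le\rho$ and to zero for $\norm v\ge2\rho$. Call the new process
$V^1$, and put $W_{\max}=\sup\norm W$ and $V_{\max}=\sup\norm{V^0}$. There is no
drift outside the ball of radius $2\rho$, so $\norm{V^1}\le2\rho+2W_{\max}$. On
the event $V_{\max}<\rho$, the convergence of Step~2 is unaffected. By dominated
convergence,
\[
 \limsup_{\delta\to0}\E\sup_\vartheta\norm{V^1-V^0}^2
 \le\E\bigl[(3V_{\max}+2W_{\max})^2;\,V_{\max}\ge\rho\bigr].
\]
The right side vanishes as $\rho\to\infty$. Fix $\rho$, and then $\delta$, so that
the second moments of $V^1(\vartheta)$ are within $3\eta/4$ of $S(z(\vartheta))$.

\emph{Step 4: removing the halts.} Let $G^1(v,\vartheta)$ be the Hamiltonian now
fixed. Take an increasing diffeomorphism $\tilde z(\vartheta)$ onto $[0,L]$ that is
uniformly close to $z(\vartheta)$. Define
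$G(v,\tilde z(\vartheta))=G^1(v,\vartheta)/\tilde z'(\vartheta)$, and $G=0$ outside
$[0,L]$. The processes $V(\tilde z(\vartheta))$ and $V^1(\vartheta)$ have the same
Lipschitz drift, and are driven by $W(\tilde z(\vartheta))$ and $W(z(\vartheta))$,
respectively. By Gronwall's inequality, their uniform distance tends to zero in
mean square as $\tilde z\to z$. Since $S$ is uniformly continuous, the lemma
follows.
\end{proof}

\subsection{The Code}

Let $n=d(m+1)$, and set aside one mode in each sub-band. The remaining \emph{data}
modes form a vector $u\in\Complex^{dm}$. We view it either as $d$ sub-bands
$u_{(i)}\in\Complex^m$ or as $m$ blocks $u^{l}\in\Complex^d$.

Draw $\lceil e^{dmR'}\rceil$ independent vectors $c_w\in\Complex^{dm}$ with
independent standard complex Gaussian entries. Message $w$ is represented by the
path $\xi_w(z)$ with $\xi_w(z)_{(i)}=\sqrt{p_i(z)}\,(c_w)_{(i)}$. Extend $S$
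continuously by constants outside $[0,L]$, and define
\[
 D(v,z)\eqdef\max_i\bigl(\norm{v_{(i)}}^2/m-S_i(z)\bigr),\qquad
 D_w(u,z)\eqdef D(u-\xi_w(z),z).
\]
As in Lapidoth's analysis of nearest neighbor decoding \cite{lapidoth}, only the
second moments of the noise will matter.

\begin{lemma}[Decodability at Every Distance]
\label{lem:code}
Fix a message $w$. Let $\hat u(z)-\xi_w(z)$ consist of $m$ independent copies of
\eqref{eq:block}, independent of the codebook. There is a constant $A$ such that,
with probability tending to one as $m\to\infty$, every codeword satisfies
$\norm{c_{w'}}^2\le An$, and for all $z\in[0,L]$ and $w'\neq w$,
\begin{equation}
 \norm{\hat u(z)}^2\le n(\Pw(z)-2\eta),\qquad D_w(\hat u(z),z)\le\eta,\qquad
 D_{w'}(\hat u(z),z)\ge4\eta .
 \label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
The bound on the codewords follows from Chernoff's bound and the union bound when
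$A$ is large. The blocks of $\hat u$ are independent and identically distributed
continuous processes with square-integrable suprema. The uniform law of large
numbers and Lemma~\ref{lem:shape} show that, with probability tending to one,
$D_w(\hat u,z)\le\eta$ and
\begin{equation}
 \bigl|\norm{\hat u_{(i)}(z)}^2/m-p_i(z)-S_i(z)\bigr|\le\eta\quad\text{for all }i,z.
 \label{eq:norms}
\end{equation}
With \eqref{eq:eta}, this proves the first two bounds in \eqref{eq:good}.

Fix $z$ and $w'\ne w$, and put $\tilde S=S+5\eta$. Given a value of $\hat u(z)$
satisfying \eqref{eq:norms}, the probability that $D_{w'}(\hat u,z)\le5\eta$ is at
most
\[
 \prod_i\E\exp\Bigl(m-\frac{\norm{(\hat u-\xi_{w'})_{(i)}}^2}{\tilde S_i}\Bigr)
 =\prod_i\Bigl(1+\frac{p_i}{\tilde S_i}\Bigr)^{-m}
 \exp\Bigl(m-\frac{\norm{\hat u_{(i)}}^2}{p_i+\tilde S_i}\Bigr)
 \le e^{-dm\av{\log(1+p/\tilde S)-6\eta/p}}.
\]
By \eqref{eq:eta} and the union bound, $D_{w'}(\hat u,z)>5\eta$ for all $w'\neq w$
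at all points of any fixed finite grid, with probability tending to one.

Within a cell of the grid, the squared oscillation of $\hat u/\sqrt m$ is at most
the average of the squared oscillations of the blocks. This average converges to
its mean, which is small when the grid is fine. The paths $\xi_{w'}/\sqrt m$ are
uniformly bounded and Lipschitz, and $S$ is uniformly continuous. So for a fine
grid that does not depend on $m$, every $D_{w'}(\hat u(z),z)$ varies by less than
$\eta$ within each cell, with probability tending to one.
\end{proof}

The Hamiltonian
\[
 H_w(u,z)\eqdef2\Re\Bigl(j\sum_k\xi_{w,k}'(z)\,u_k^*\Bigr)
 +\sum_{l=1}^mG\bigl((u-\xi_w(z))^l,z\bigr)
\]
generates $\hat u$. That is, $\der\hat u=b_w(\hat u,z)\,\der z+\der W$ with
$b_w\eqdef-j\,\partial H_w/\partial u^*$. If $\norm{c_w}^2\le An$, there is a
constant $A'$ independent of $n$ such that
\begin{equation}
 \norm{b_w(u,z)-b_w(u',z')}\le A'\bigl(\norm{u-u'}+\sqrt n\,|z-z'|\bigr),
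 \qquad z,z'\in[-1,L+1].
 \label{eq:lip}
\end{equation}

\subsection{A Uniform Energy-Preserving Hamiltonian}
\label{sec:pilot}

Let the \emph{pilot} $q_0$ be the mode set aside in the first sub-band. The other
$d-1$ modes set aside are \emph{idle}. The pilot stores energy and serves as a
phase reference, a familiar way to accommodate a conservation law \cite{as}. The
total energy, which grows almost deterministically, takes the place of the
distance. Define
\[
 \theta\eqdef\arg q_0,\qquad u\eqdef e^{-j\theta}q_{\mathrm{data}},\qquad
 \zeta\eqdef\bigl(\norm q^2/n-P\bigr)/\bar N .
\]
Let $\chi(v,\zeta)$ be smooth and compactly supported, equal to one where
$D(v,\zeta)\le2\eta$ and $\zeta\in[-1,L+1]$, and equal to zero where
$D(v,\zeta)\ge3\eta$. Let $\chi_0$ be smooth, zero below $\eta/2$ and one above
$\eta$. Set
\begin{equation}
 H(q)\eqdef\chi_0(|q_0|^2/n)\sum_w\chi\bigl(u-\xi_w(\zeta),\zeta\bigr)\,H_w(u,\zeta).
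 \label{eq:H}
\end{equation}
This function is smooth and invariant under a common phase rotation, so it defines
a uniform Hamiltonian channel.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
To send $w$, put $\xi_w(0)$ in the data modes, zero in the idle modes, and
$(nP-\norm{\xi_w(0)}^2)^{1/2}$ in the pilot. If $\norm{\xi_w(0)}^2\ge n(P-\eta)$,
send zero instead. This exception has vanishing probability, and we count it as an
error. Otherwise, let $\sigma$ be the first distance at which one of the conditions
\begin{equation}
 |Q_0|^2>\eta n,\qquad|\zeta-z|<1,\qquad D_w(u,\zeta)<2\eta,\qquad
 D_{w'}(u,\zeta)>3\eta\ \ (w'\ne w)
 \label{eq:stop}
\end{equation}
fails, with $\sigma=L$ if none does. Before $\sigma$ we have $H=H_w(u,\zeta)$ in a
neighborhood of the state. We write $O_P$ and $o_P$ for orders in probability as
$n\to\infty$.

Since the drift preserves energy, It\^o's formula gives
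$\der\norm Q^2=n\bar N\der z+2\Re\sum_kQ_k^*\der W_k$. The martingale term has
variance $O(n)$, so Doob's inequality yields
\begin{equation}
 \sup_{z\le L}|\zeta(z)-z|=O_P(n^{-1/2}).
 \label{eq:clock}
\end{equation}

Put $\omega=(n\bar N)^{-1}\partial H_w/\partial\zeta$. Before $\sigma$, the data
modes have drift $e^{j\theta}b_w(u,\zeta)-j\omega Q_{\mathrm{data}}$. An idle mode
has drift $-j\omega Q_k$, so its energy stays $O_P(1)$. The pilot phase satisfies
\[
 \der\theta=-\omega\,\der z+\der M,\qquad \der M=\Im(\der W_0/Q_0),\qquad
 \der[M]=\frac{N_1\,\der z}{2|Q_0|^2},
\]
with no It\^o correction because $\arg$ is harmonic. The terms in $\omega$ cancel
in the equation for $u$, which becomes
\[
 \der u=b_w(u,\zeta)\,\der z+\der\tilde W-ju\,\der M-\tfrac12u\,\der[M],\qquad
 \der\tilde W\eqdef e^{-j\theta(\min(z,\sigma))}\der W_{\mathrm{data}} .
\]
In the exceptional case put $\tilde W=W_{\mathrm{data}}$. Given the codebook,
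$\tilde W$ has the law of $W_{\mathrm{data}}$, by L\'evy's characterization. It is
therefore independent of the codebook, and Lemma~\ref{lem:code} applies to the
process $\hat u$ driven by $\tilde W$.

Before $\sigma$, the ratio $\norm u^2/|Q_0|^2$ is at most $\Pw(L+1)/\eta$. Hence
$\int u\,\der M$ and $\int u\,\der[M]$ have norm $O_P(1)$, uniformly up to
$\sigma$. By \eqref{eq:lip}, \eqref{eq:clock} and Gronwall's inequality,
\[
 \sup_{z\le\sigma}\norm{u(z)-\hat u(z)}=O_P(1).
\]
It follows that, at $z=\sigma$, we have
$D_{w'}(u,\zeta)=D_{w'}(\hat u,\sigma)+o_P(1)$ uniformly over all messages,
including $w$. Also,
$|Q_0|^2/n=\Pw(\zeta)-\norm u^2/n-o_P(1)\ge2\eta-o_P(1)$. In view of
\eqref{eq:good}, all conditions in \eqref{eq:stop} still hold at $\sigma$, with
probability tending to one. They are open conditions, so on this event $\sigma=L$.

The receiver computes $(u,\zeta)$ from $Q(L)$ and selects the message that minimizes
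$D_{w'}(u,\zeta)$. The error probability, averaged over codebooks, tends to zero.
Fix a codebook that does at least as well as the average. Fano's inequality then
gives $C\ge R'-o(1)$ for the Hamiltonian \eqref{eq:H}.
\end{proof}

\begin{remark}[Order of the Limits]
The number of modes needed above depends on $L$ and $P$. We do not claim that one
channel with fixed $n$ keeps a positive rate over an infinite distance. What
\eqref{eq:cinf} shows is that, for a non-white spectrum, no bound valid for all
conservative channels can vanish with the SNR.
\end{remark}

\section{The NLS Channel}

In the example, one noisy mode grows into a pump and amplifies its two neighbors by
modulational instability. The gain is random, but it is the same for the cosine and
sine components of the modulation, so their ratio can carry the message. We first
show that the noise of this amplifier, referred to its input, can be made small.

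Let $B$ be a standard complex Brownian motion on $[0,1]$, and let $a=\sqrt\lambda B$.
Let $\ell=|\ell|e^{j\phi}$, with $\phi$ continuous, solve
\begin{equation}
 \ell'=j\bigl(\Omega\ell-4a\Re(a^*\ell)\bigr),\qquad\ell(1)=a(1)/|a(1)|,
 \label{eq:ell}
\end{equation}
and put $\Gamma\eqdef|\ell(0)|^{-2}\int_0^1|\ell|^2\der z$.

\begin{lemma}[Input-Referred Noise]
\label{lem:gamma}
$\inf_{\lambda,\Omega>0}\E\min(1,\Gamma)=0$.
\end{lemma}

\begin{proof}
We use the classical formula for the derivative of a Pr\"ufer angle in the spectral
parameter (see, e.g., \cite{weidmann}). Differentiating \eqref{eq:ell} in $\Omega$
gives $\frac{\der}{\der z}\Im(\ell^*\partial_\Omega\ell)=|\ell|^2$. Since
$\Im(\ell^*\partial_\Omega\ell)=|\ell|^2\partial_\Omega\phi$, and $\ell(1)$ does
not depend on $\Omega$,
\[
 \Gamma=\partial_\Omega\bigl(\phi(1)-\phi(0)\bigr).
\]
It is thus enough to bound the total rotation of $\ell$, which obeys
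$\phi'=\Omega-4\lambda\bigl(\Re(B^*e^{j\phi})\bigr)^2$.

Fix $\delta>0$. Divide $[0,1]$ into finitely many intervals, say $J$, on each of
which $B$ stays within $\delta/4$ of its initial value $B_0$. The number $J$ depends
only on $B$ and $\delta$. Consider one such interval.

Let $\Omega=\lambda\delta^2$. Whenever $\Re(B_0^*e^{j\phi})=0$, we have
$\phi'\ge\lambda\delta^2-\lambda\delta^2/4>0$. These angles recur with period $\pi$
and cannot be crossed downward, so $\phi$ decreases by at most $\pi$ on the interval.

Let $\Omega=2\lambda\delta^2$. If $|B_0|\ge\delta$, then at $\phi\equiv\arg B_0$
modulo $\pi$ we have $\phi'\le2\lambda\delta^2-4\lambda(3\delta/4)^2<0$, so $\phi$
increases by at most $\pi$. If $|B_0|<\delta$, then $|B|\le2\delta$ on the interval,
and we use $\phi'\le2\lambda\delta^2$.

Summing over the intervals, we obtain
\[
 \frac1{\lambda\delta^2}\int_{\lambda\delta^2}^{2\lambda\delta^2}\Gamma\,\der\Omega
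 \le\frac{2\pi J}{\lambda\delta^2}+2\int_0^1\mathbf 1\{|B(z)|\le2\delta\}\,\der z .
\]
The right side tends to zero almost surely if we let first $\lambda\to\infty$ and
then $\delta\to0$. By concavity of $\min(1,\cdot)$ and bounded convergence, so does
the average of $\E\min(1,\Gamma)$ over $\Omega\in[\lambda\delta^2,2\lambda\delta^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nls}]
Take $N_2=\lambda$, and $N_k=\epsilon^2\le\lambda$ for $k\neq2$. Choose an integer
$M$ with $\frac12\log M-\log2>n\Lambda$. Let $X=(X_1,X_2)$ be uniform on the points
$\Lambda^{-1/2}(\cos(\pi w/M),\sin(\pi w/M))$, $1\le w\le M$, which lie on distinct
lines through the origin. Send
\[
 Q_1(0)=\epsilon(X_1+jX_2)/\sqrt2,\qquad Q_3(0)=\epsilon(X_1-jX_2)/\sqrt2,
\]
and zero in the other modes. The input power is $P=\epsilon^2/(n\Lambda)$, so
$\Clin\le P/\epsilon^2<1/\Lambda$.

Let $\tilde Q_k=Q_k\exp\bigl(-j\Omega(4k-4)z+2j\int_0^z|Q_2|^2\bigr)$. This change
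preserves the form of the cubic term and the law of the noise. It replaces
$\Omega k^2$ in \eqref{eq:nls} by $\Omega(k-2)^2+2|\tilde Q_2|^2$. Write
\[
 \tilde Q_2=a,\qquad \tilde Q_1=\epsilon\frac{v_1+jv_2}{\sqrt2},\qquad
 \tilde Q_3=\epsilon\frac{v_1-jv_2}{\sqrt2},\qquad \tilde Q_k=\epsilon v_k\ \ (k\ge4).
\]
In these variables the initial condition and the law of the noise do not depend on
$\epsilon$, and the drift is a polynomial in $\epsilon$ and the real coordinates.
At $\epsilon=0$ we have $a=\sqrt\lambda B$, and the remaining equations are linear
given $a$, so the solution exists on $[0,1]$. In particular,
\begin{equation}
 \der v_i=j\bigl(\Omega v_i-4a\Re(a^*v_i)\bigr)\der z+\der B_i,\qquad v_i(0)=X_i,\qquad i=1,2,
 \label{eq:v}
\end{equation}
where $B,B_1,B_2$ are independent standard complex Brownian motions. By continuous
dependence on parameters, the solution converges in law to this one as
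$\epsilon\to0$.

The receiver forms $Y_i=\Im(a(1)^*v_i(1))/|a(1)|$ for $i=1,2$. These are functions
of $Q(1)$, since the common phase $2\int|Q_2|^2$ cancels. It selects the line
nearest to $Y\in\Reals^2$.

Consider $\epsilon=0$ and condition on $B$. By \eqref{eq:ell} and \eqref{eq:v},
$\der\Im(\ell^*v_i)=\Im(\ell^*\der B_i)$, and therefore
\[
 Y=-|\ell(0)|\sin\phi(0)\,(X+Z),
\]
where $Z$ has independent centered Gaussian components of variance
$\Gamma/(2\sin^2\phi(0))$. Rotating $B$ by a constant phase rotates $\ell$ by the
same phase, so $\phi(0)$ is uniform modulo $2\pi$. By Lemma~\ref{lem:gamma}, we can
choose $\lambda$ and $\Omega$ to make $Z$ as small in probability as we wish. Fix
them so that the error probability is below $1/4$. The decision boundaries have
probability zero, so the error probability is below $1/2$ for small $\epsilon>0$.
Fano's inequality gives $nC\ge\frac12\log M-\log2>n\Lambda$.
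\end{proof}

\section{Conclusion}

The linear channel is optimal among conservative channels at every SNR only when the
noise is white. For positive spectra that are constant on equal sub-bands, the best
bound valid for all conservative channels is $\Cmax$, and for a non-white spectrum it
stays positive on arbitrarily long links. The discretized NLS channel also exceeds the
water-filling capacity for suitable strongly colored noise. How close the Kerr
nonlinearity can come to $\Cmax$ for a prescribed spectrum remains open.

\appendices
\section{The Entropy Production Function}

\begin{lemma}[Properties of $\psi$]
\label{lem:psi}
\leavevmode
\begin{enumerate}
\item[(i)] On $\{F\ge R\ge0\}$, $\psi$ is finite, convex, continuous, and
nondecreasing in $R$. For fixed $R$, a minimizer $(s,r)$ can be chosen continuously
in $F$.
\item[(ii)] $\psi(R,F)\ge\gamma e^F$. Equality holds if and only if
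$s=\nu e^{-F}/\gamma$ is feasible for some $r$, and this $s$ is then the minimizer.
For fixed $R$, equality holds for all large $F$, and it persists when $F$ is increased.
\item[(iii)] If $R>C_\infty$, then $\psi(R,\cdot)>1$ and $\tau(R)<\infty$. If
$R\le C_\infty$, then $\psi(R,\cdot)=1$ has a largest root $F_0$, and
$\int_{F_0}^\infty\der F/(\psi-1)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $s_i=e^{-F}$, $r_i=R$ is feasible. The constraints are closed and
jointly convex in $(\log s,r,R,F)$, and the feasible set is bounded, locally uniformly
in $(R,F)$. So the minimum is attained, and $\psi$ is convex and lower semicontinuous.
A finite, lower semicontinuous convex function on a polyhedron is continuous
\cite[Thm.~10.2]{rock}. Scaling $r$ down shows monotonicity in $R$. The objective is
strictly convex in $\log s$, so the optimal $s$ is unique, and hence continuous by
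compactness. For $r$, take the unique minimizer of $\av{se^r}$ subject to $r\ge0$ and
$\av r=R$, which is continuous in $s$.

(ii) The bound and its equality case are the inequality of arithmetic and geometric
means. The stated $s$ decreases to zero as $F\to\infty$, which gives the rest.

(iii) If $\av{se^r}\le1$, then $\av{\nu/s}\ge\langle\sqrt\nu\,e^{r/2}\rangle^2$ by
Cauchy--Schwarz. Equality holds for a multiple $s$ of $\sqrt\nu\,e^{-r/2}$, and this
$s$ has $-\av{\log s}\ge\av r$ by Jensen's inequality. Thus
\[
 \min_{F\ge R}\psi(R,F)=\min_{r\ge0,\ \av r=R}\langle\sqrt\nu\,e^{r/2}\rangle^2 .
\]
The right side is strictly increasing in $R$. By the Kuhn--Tucker conditions it is
attained at $\sqrt\nu\,e^{r/2}=\max(\mu,\sqrt\nu)$ for some $\mu$, so it equals one
at $R=C_\infty$. For $R>C_\infty$, the integrand in \eqref{eq:cmax} is continuous and,
by (ii), decays exponentially. For $R\le C_\infty$, the root $F_0$ exists by (i) and
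(ii). Convexity gives $0<\psi-1\le c(F-F_0)$ on $(F_0,F_0+1]$ for some $c$, and the
integral diverges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The function $\tau$ is nonincreasing, and it is infinite exactly on $[0,C_\infty]$.
Since $T\to\infty$ as $\snr\to0$, the claims about $C_\infty$ follow.

For the other claims, note that
\[
 \int_{\Cep}^\infty\frac{\der F}{\gamma e^F-1}=T .
\]
With Lemma~\ref{lem:psi}(ii), this gives $\Cmax\le\Cep$. Jensen's inequality in
\eqref{eq:clin} gives $\Clin\le\Cep$, with equality if and only if
$1+\snr\ge\max_i\nu_i$. At $F=\Cep$, the vector in Lemma~\ref{lem:psi}(ii) is
$s=\nu/(1+\snr)$. By \eqref{eq:clin}, it is feasible exactly when $R\le\Clin$.
Therefore
\[
 \tau(\Clin)=T+\int_{\Clin}^{\Cep}\frac{\der F}{(\psi(\Clin,F)-1)^+},
\]
and $\Cmax\ge\Clin$.

Suppose now that $\Clin<\Cep$. Then $\tau(\Clin)>T$. By Lemma~\ref{lem:psi}(i) and
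monotone convergence, $\tau$ is right-continuous, so $\Cmax>\Clin$. Also,
$\psi(\Cep,F)>\gamma e^F$ at $F=\Cep$, and hence nearby, so $\tau(\Cep)<T$. Since
$\gamma e^{\Cep}>1$, dominated convergence shows that $\tau$ is continuous at $\Cep$.
Thus $\Cmax<\Cep$.
\end{proof}

\begin{thebibliography}{14}

\bibitem{ykk} M.~I. Yousefi, G.~Kramer, and F.~R. Kschischang, ``Upper bound on the
capacity of the nonlinear Schr\"odinger channel,'' in \emph{Proc. Canadian Workshop
Inf. Theory}, 2015, arXiv:1502.06455.

\bibitem{kyk} G.~Kramer, M.~I. Yousefi, and F.~R. Kschischang, ``Upper bound on the
capacity of a cascade of nonlinear and noisy channels,'' in \emph{Proc. IEEE Inf.
Theory Workshop}, 2015, arXiv:1503.07652.

\bibitem{sy} M.~Sefidgaran and M.~Yousefi, ``Lower bound on the capacity of the
continuous-space SSFM model of optical fiber,'' arXiv:2011.11341.

\bibitem{tt} K.~S. Turitsyn and S.~K. Turitsyn, ``Nonlinear communication channels
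with capacity above the linear Shannon limit,'' \emph{Opt. Lett.}, vol.~37, p.~3600, 2012.

\bibitem{st} M.~A. Sorokina and S.~K. Turitsyn, ``Shannon capacity of nonlinear
regenerative channels,'' arXiv:1305.1537.

\bibitem{kramer} G.~Kramer, ``Autocorrelation function for dispersion-free fiber
channels with distributed amplification,'' arXiv:1705.00454.

\bibitem{fr} R.~Filliger and P.~Reimann, ``Brownian gyrator: A minimal heat engine on
the nanoscale,'' \emph{Phys. Rev. Lett.}, vol.~99, 230602, 2007.

\bibitem{bgh} M.~Ben-Or, D.~Gottesman, and A.~Hassidim, ``Quantum refrigerator,''
arXiv:1301.1995.

\bibitem{dct} A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic
inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, pp.~1501--1518, 1991.

\bibitem{katok} A.~B. Katok, ``Ergodic perturbations of degenerate integrable
Hamiltonian systems,'' \emph{Math. USSR Izv.}, vol.~7, pp.~535--571, 1973.

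\bibitem{lapidoth} A.~Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian
noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~1520--1529, 1996.

\bibitem{as} Y.~Aharonov and L.~Susskind, ``Charge superselection rule,''
\emph{Phys. Rev.}, vol.~155, pp.~1428--1431, 1967.

\bibitem{weidmann} J.~Weidmann, \emph{Spectral Theory of Ordinary Differential
Operators}, Lecture Notes in Math. 1258. Springer, 1987.

\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\end{thebibliography}

\end{document}
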